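# Which links between disjunctive blocks stay exact under replication?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A linked formulation splits each resource into levels and imposes, on each of several overlapping groups of resources, the convex hull of the level combinations that the group admits. For locally exact blocks, forests and sublattices are known to give ideal formulations. Both conditions persist when resources and links are replicated and the copies are rewired, that is, in every cover. We determine all systems of links that are ideal in every cover, for arbitrary finite level sets and links of any arity. Once unusable combinations are deleted, the only obstruction is a *twist*: a single closed walk along which faces of the links permute some levels cyclically. For links given as lists, the criterion can be tested in polynomial time, with no bound on the number of levels. In contrast, it is undecidable whether every cover is sharp, already for pairwise links and unit weights. That question becomes polynomial for listed, integrally convex links that keep every resource open.

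*Keywords:* Extended formulation, Ideal and sharp formulations, Local polytope, Graph cover, Convex order, Undecidability

## 1. Introduction

Anjum [1] studies formulations in which each resource is a disjunction over levels and further constraints link the levels of different resources. When the individual blocks are exact, he shows that the formulation is ideal precisely when the links define an integral polytope. Under a midpoint inequality on the capacities, it is sharp precisely when the links satisfy a weaker condition in the convex order. He verifies integrality for forests, sublattices and a single count relation, and asks about other pairwise couplings and about several count relations sharing blocks.

These sufficient conditions have a common feature. Take several copies of every resource and link, and let each copy of a link choose its own copies of the resources, without repetition. The result is a *cover*, and it satisfies the same condition. We call a property *stable* if it holds in all covers. Any guarantee for all networks built from a given list of links is a guarantee of this kind. Our question is therefore: *which links are stably ideal, which are stably sharp, and can one tell?*

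**Main result: one closed walk decides ideality.** A face of a link can tie some levels of one block to levels of another. If such faces, composed along a closed walk, permute at least two levels cyclically, we call the walk a *twist*. Theorem 1 shows that every system without a twist is integral. Conversely, a twist that survives the deletion of unusable tuples makes some cover nonintegral. Thus, however many cycles cooperate in a fractional vertex, one closed walk already exhibits an obstruction. There is no assumption on the arities, the level sets or the incidence pattern. Although twists can involve arbitrarily many levels, stable integrality can be decided in polynomial time when the links are given as lists (Theorem 2).

**The contrast with sharpness.** Stable sharpness fails exactly when, in some cover, a strictly convex cost leaves a twist among the optimal tuples. Whether this happens is undecidable, even for pairwise links and unit weights (Theorem 3). So the stable form of the integrality criterion in [1] has an efficient test, while the stable form of its convex-order criterion has no algorithmic test.

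**Checkable conditions and an application.** Section 5 recovers forests, sublattices and matroid intersection from Theorem 1. It characterizes stably integral pairwise couplings, and stably sharp systems of integrally convex links with positive levels. It also treats flow conservation when all local tuples are usable. This answers the two questions of [1] in their stable form. For one fixed system, absence of twists is sufficient but not necessary (Example 1).

**Relation to earlier work.** *Constraint languages.* Kolmogorov, Thapper and Živný [2] characterize the languages for which the basic linear relaxation is exact on all instances. There the links may be placed arbitrarily, so the result does not cover exactness that depends on their arrangement, as in forests or matroid intersection. Hell and Rafiey [3] characterize digraphs with a min-max ordering by excluding invertible pairs and certain induced cycles. These are the closest antecedents of twists. We borrow their digraph of pairs; a similar graph is used in [4]. We do not construct an ordering, since a system without twists need not consist of sublattices under any ordering.

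*Cycles and covers.* For pairwise models with two labels, fractional vertices of the local polytope are known to contain frustrated cycles [5, Thm. 6]. Rational points of the local polytope are averages of integer solutions of covers [6, 7], and the necessity part of Theorem 1 adapts that construction. Those papers repeat one objective on all copies, whereas we allow every objective. The merging step in Theorem 2 is a form of Stallings folding [8]. Theorem 3 reduces from the emptiness problem for probabilistic automata [9].

## 2. Setting

A *system* $G$ has finitely many blocks $r$, each with a finite set $D_r$ of levels, and finitely many links $C$. A link has a scope, which is a set of blocks (we write $r\in C$), and a nonempty set $S_C\subseteq\prod_{r\in C}D_r$ of admissible tuples. Every block lies in a link, and scopes may repeat.

For a tuple $s$, let $e_s=(e_{s_r})_r$ be its level indicator vector. For a set $S$ of tuples, put $Q(S)=\operatorname{conv}\{e_s:s\in S\}$. A *profile* assigns levels to all blocks and is admissible for every link. With $\mathcal J(G)$ the set of profiles, define
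$$
\mathcal P(G)=\{y:\ y_C:=(y_r)_{r\in C}\in Q(S_C)\text{ for all }C\},\qquad Y(G)=Q(\mathcal J(G)).
$$
We assume $\mathcal P(G)\neq\emptyset$. The pairwise couplings of [1] have this form. So do several count chains sharing blocks, because each chain describes the hull of its relation [1, Cor. 3].

Call $G$ *integral* if $\mathcal P(G)=Y(G)$. If all levels are locally exact, this is equivalent to ideality of the linked formulation [1, Thm. 1].

For sharpness, let $D_r=\{0,\dots,L_r\}$. A *level cost* $h=(h_r)_r$, with $h_r\in\mathbb R^{D_r}$, is *(strictly) convex* if every $h_r$ is (strictly) convex on $\{1,\dots,L_r\}$. A point $y$ is a *spread* of $y'$ if $h\cdot y\ge h\cdot y'$ for all convex $h$; this forces equal mean levels. Call $G$ *sharp* if
$$
\min_{\mathcal P(G)}h\cdot y=\min_{Y(G)}h\cdot y\qquad\text{for all convex }h. \tag{1}
$$
Equivalently, every point of $\mathcal P(G)$ is a spread of a point of $Y(G)$. For locally exact blocks satisfying the midpoint inequality, this is sharpness of the formulation in its original variables [1, Lemma 2 and Thm. 2]. Both hypotheses hold for $L_r$ items of unit weight and capacity $L_r$.

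An *$n$-fold cover* of $G$ has $n$ copies of every block and link. For each incidence $r\in C$, a bijection specifies which copy of $r$ belongs to which copy of $C$. The system is *stably integral*, or *stably sharp*, if all its covers are integral, or sharp.

A tuple of $S_C$ is *usable* if it has positive weight in a convex representation of $y_C$ for some $y\in\mathcal P(G)$. The *reduction* of $G$ deletes the other tuples and the levels that no longer appear. It can be computed by linear programming. Averaging over copies maps the relaxation of a cover into $\mathcal P(G)$, so reduction changes neither $\mathcal P$ nor $Y$ in any cover. A *reduced* system, one equal to its reduction, has positive rational distributions $\mu_C$ on the sets $S_C$ whose marginals agree at each block.

A *face* of a set $S$ of tuples is the set of minimizers of a level cost, that is, the vertex set of a nonempty face of $Q(S)$. An *edge* is a face with two tuples. Faces of faces are faces. Restricting the levels of a block also gives a face, provided some tuple remains.

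For blocks $p,q$ and $A\subseteq D_p$, the set $S$ *carries* a map $g:A\to D_q$ if it has a face $\{s^a:a\in A\}$ with
$$
s^a_p=a,\qquad s^a_q=g(a)\qquad(a\in A).
$$
Restrictions of carried maps are carried.

A *step* is a triple $(r,C,r')$ with distinct $r,r'\in C$. It carries the maps that $S_C$ carries from $r$ to $r'$, and its *relation* is $\{(s_r,s_{r'}):s\in S_C\}$. A *walk* $w$ is a sequence of steps $(r_{i-1},C_i,r_i)$, $1\le i\le m$, with $C_i\ne C_{i+1}$. It carries the compositions of maps carried by its steps, and $R_w$ is the composition of their relations. It is *closed*, with *base* $(r_0,C_1)$, if $r_m=r_0$ and $C_m\ne C_1$. Closed walks with the same base can be concatenated.

**Definition.** A *twist of order $k\ge2$* is a closed walk that carries a cyclic permutation of $k$ levels. A twist of order two is a *swap*.

## 3. Ideal formulations: a single closed walk

The proof of Theorem 1 has three parts. In a system built up through integral systems, two levels can be followed along a single walk (Lemma 4). A map on two levels extends to further levels (Lemmas 1 and 2). For a smallest obstruction, a count of fixed points shows that the extension is the required permutation (Lemma 3).

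Fix a set $S$ of tuples and a block $p$. A *transversal* over $p$ is a face $\{s^a\}$ with exactly one tuple for each level $a$ that $S$ takes at $p$.

**Lemma 1.**

*(a) Every face whose tuples have distinct levels at $p$ lies in a transversal.*

*(b) Any two transversals are joined by a sequence of transversals such that, for consecutive members $\{s^a\}$ and $\{t^a\}$, all nonzero vectors $e_{t^a}-e_{s^a}$ are equal.*

*Proof.* Put $S_a=\{s\in S:s_p=a\}$. Tuples $s^a\in S_a$ form a transversal exactly when some level cost has $s^a$ as its only minimizer on $S_a$ for every $a$, because a cost on block $p$ can then equalize the minima. For (a), take a small generic perturbation of a cost defining the face.

The same observation identifies transversals with the vertices of the Minkowski sum $\sum_aQ(S_a)$, whose graph is connected. Along an edge of this sum, each summand stays at a vertex or moves along an edge in the same direction. Nonzero $\{0,\pm1\}$-vectors with the same direction are equal, which gives (b). □

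**Lemma 2.** *Let $w$ be a closed walk starting at $r$. Suppose that every level in $A\subseteq D_r$ has an $R_w$-successor in $A$.*

*(a) Every map from a subset of $A$ into $A$ carried by $w$ extends to a carried map $A\to A$. This applies to the one-point map $a\mapsto b$ for each $(a,b)\in R_w\cap A^2$.*

*(b) Any two carried maps $A\to A$ are joined by a sequence of such maps in which each injective member differs from the next member in at most one point.*

*Proof.* Put $B_m=A$. For $i=m,\dots,1$, let $S_i$ be the face of $S_{C_i}$ whose tuples have level in $B_i$ at $r_i$, and let $B_{i-1}$ be the set of their levels at $r_{i-1}$. Then $A\subseteq B_0$. Choosing a transversal of each $S_i$ over $r_{i-1}$ gives, by composition, a carried map $A\to A$. The tuples used by a carried map into $A$ lie in the sets $S_i$, so Lemma 1(a) proves (a). It also shows that every carried map $A\to A$ arises from such a choice.

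For (b), change one transversal at a time as in Lemma 1(b). In a move at step $i$, all tuples whose level at $r_i$ changes had the same level there. If the composition is injective on $A$, at most one element of $A$ passes through that level. □

**Lemma 3.** *Let $\mathcal M$ be a semigroup of maps on a set $A$ of size $k\ge 2$, containing a cyclic permutation $\rho$ of $A$. Suppose that no member has a cycle of length strictly between $1$ and $k$. Then every member with two fixed points is the identity.*

*Proof.* Let $g\in\mathcal M$ have two fixed points. If $g$ is a permutation, all its cycles are shorter than $k$, so it is the identity.

Suppose that $g$ is not injective. Each $a\in A$ is fixed by exactly one of the $k$ maps $\rho^jg$, $0\le j<k$. Since $g$ has two fixed points, one of these maps has none. That map has a cycle of length at least two. The cycle is shorter than $k$ because the map is not injective, a contradiction. □

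Two blocks $u,u'$ with the same level set and no common link can be *identified*. This adds the equations $y_u=y_{u'}$ to the relaxation. Call a system *assembled* if it arises from links with disjoint scopes by a sequence of identifications in which every system, including the last, is integral.

Joining two disjoint assembled systems at one block gives an assembled system. Indeed, a point of the joint relaxation is realized by sampling the common level and then sampling the two profiles conditionally on that level.

**Lemma 4.** *Let $H$ be assembled, and let $\{s,t\}$ be an edge of $\mathcal J(H)$. If $s$ and $t$ differ at two distinct blocks $p$ and $q$, then some walk from $p$ to $q$ carries the map $s_p\mapsto s_q$, $t_p\mapsto t_q$.*

*Proof.* We use induction on the number of identifications. With disjoint scopes, $Y(H)$ is a product. An edge then changes one link only, and a single step suffices.

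Let $H$ arise from the assembled system $H_0$ by identifying $u$ and $u'$. Regard $s,t$ as profiles of $H_0$, and note that walks of $H_0$ remain walks in $H$. Since both systems are integral,
$$
Y(H)=Y(H_0)\cap\{y_u=y_{u'}\}.
$$
Let $F$ be the smallest face of $Y(H_0)$ containing $(e_s+e_t)/2$. This point lies in the relative interior of $F\cap\{y_u=y_{u'}\}$, so that intersection is the segment $[e_s,e_t]$. On $F$, every block $r$ is supported on $\{s_r,t_r\}$. Hence $y_u=y_{u'}$ amounts to at most one linear equation on $F$, and $\dim F\le2$. If $\dim F=1$, the induction hypothesis applies.

Suppose that $\dim F=2$. A $0/1$ polygon projects injectively onto two coordinates, so it is a triangle or a parallelogram. As the midpoint of two vertices is interior, $F$ is a parallelogram, with other vertices $e_{s'},e_{t'}$ satisfying $e_{s'}+e_{t'}=e_s+e_t$. The blocks where $s$ and $t$ differ therefore split into two sets $U,U'$. The edge $\{s,s'\}$ changes $s$ to $t$ on $U$, and the edge $\{s,t'\}$ does so on $U'$. Since $s'_u\ne s'_{u'}$, we may assume $u\in U$ and $u'\in U'$.

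If $p,q$ have representatives in the same part, apply induction to the corresponding edge. This covers the case in which one of them is the identified block. Otherwise, by symmetry, $p\in U\setminus\{u\}$ and $q\in U'\setminus\{u'\}$. Induction gives walks from $p$ to $u$ and from $u'$ to $q$. No link contains both $u$ and $u'$, so their concatenation is a walk of $H$, and it carries the required map. □

**Theorem 1.** *A system is stably integral if and only if its reduction has no twist. More precisely:*

*(a) Every system without a twist is stably integral.*

*(b) A reduced system with a twist of order $k$ has a cover in which some point of $\mathcal P\setminus Y$ has all coordinates in $\frac1k\mathbb Z$.*

*Proof.* (a) A twist of a cover projects to a twist of the system. It therefore suffices to find a twist in a nonintegral system $G$.

Give each link private copies of its blocks. Rebuild $G$ by merging, for each block, its private copies one at a time into the first copy. Let $H$ be the system just before the first nonintegral one, so that $H$ is assembled. The next identification joins two copies $p,q$ of a block $r$, where $p$ lies only in a link $C$ and $q$ does not lie in $C$.

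Let $y$ be a fractional vertex of $Y(H)\cap\{y_p=y_q\}$, and let $F$ be the smallest face of $\mathcal J(H)$ with $y\in Q(F)$. As $y$ is relatively interior to $Q(F)$, we have $Q(F)\cap\{y_p=y_q\}=\{y\}$. Thus no profile in $F$ has equal levels at $p$ and $q$. The levels of $F$ at $p$ and at $q$ form the same set, namely the support of $y_p=y_q$. A transversal of $F$ over $p$ gives a map of this set into itself without fixed points. Restricting to a cycle, we find that $\mathcal J(H)$ carries a cyclic permutation of at least two levels from $p$ to $q$.

It remains to replace $H$ by a walk. Call an assembled system with distinct terminal blocks $p,q$ a *passage* if:

- its blocks and links are copies of those of $G$, each link having one copy of every block in its scope;
- no block lies in two copies of the same link;
- $p$ is a copy of $r$ that lies only in a copy of $C$, and $q$ is a copy of $r$ that lies in no copy of $C$.

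A passage carries the maps that its profile set carries from $p$ to $q$. The system $H$ is a passage. Every walk from $p$ to $q$ in a passage projects to a closed walk of $G$ with base $(r,C)$.

Two passages joined in series form a passage that carries the compositions of their maps; to obtain the face, add the two defining costs. By the same argument, a closed walk with base $(r,C)$, unrolled into a path of fresh copies of its links, is a passage that carries all maps carried by the walk.

Choose the least $k\ge2$ for which some passage carries a cyclic permutation $\rho$ of a $k$-set $A$. Let $\{j^a:a\in A\}$ be the corresponding face. The maps $A\to A$ carried by passages form a semigroup $\mathcal M$, which satisfies the hypothesis of Lemma 3 by the choice of $k$.

Take distinct $a,b\in A$. Apply Lemma 4 to the edge $\{j^a,j^b\}$ and project the resulting walk to $G$. This gives a closed walk $w$ carrying the restriction of $\rho$ to $\{a,b\}$. The profiles $j^c$ show that $(c,\rho(c))\in R_w$ for all $c\in A$. By Lemma 2(a), $w$ carries a map $g:A\to A$ that agrees with $\rho$ at $a$ and $b$. Then $\rho^{k-1}g\in\mathcal M$ has two fixed points. Lemma 3 gives $g=\rho$, so $w$ is a twist.

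(b) Let the twist have $m$ steps and carry $\rho$. Step $i$ uses a face $F_i$ of $k$ tuples, which matches a $k$-set $A_{i-1}$ of levels at $r_{i-1}$ with a $k$-set $A_i$ at $r_i$, where $A_m=A_0$.

A *label* of a link is a multiset of $k$ admissible tuples, and a label of a block is a multiset of $k$ levels. Taking $k$ independent samples from $\mu_C$, or from its marginals, gives every label $\beta$ a positive rational probability $\Pr(\beta)$. Choose $n$ so that all numbers $n\Pr(\beta)$ are integers of size at least $m$, and create that many copies with label $\beta$. For an incidence $r\in C$ and a label $\beta$ of $r$, the copies of $r$ labelled $\beta$ are as numerous as the copies of $C$ whose label projects to $\beta$.

Choose distinct copies $\tilde C_i$ labelled $F_i$ and distinct copies $\tilde r_i$ labelled $A_i$, $1\le i\le m$, and put $\tilde r_0=\tilde r_m$. Match $\tilde C_i$ with $\tilde r_{i-1}$ and $\tilde r_i$. These prescriptions do not conflict, because $r_{i-1}\ne r_i$ and cyclically consecutive links differ. Complete them to bijections that respect labels.

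The empirical distributions of the labels form a point $\tilde y$ of the relaxation of this cover. Suppose that $\tilde y\in Y$. Each $F_i$ is a face, so any profile in a convex representation of $\tilde y$ uses a tuple of $F_i$ at $\tilde C_i$. Its level at $\tilde r_0$ is then a fixed point of $\rho$, which is impossible.

The equivalence follows by applying (a) and (b) to the reduction. □

**Example 1.** On four blocks with levels $0,1$, take the links $C_1:a+b+c\le1$ and $C_2:a+b\le1$, and two links $C_3,C_4:c+d\le1$. The system is reduced. It is integral, since removing the redundant links $C_2,C_4$ leaves a tree. However, each of the five steps of the closed walk
$$
c,\ C_1,\ a,\ C_2,\ b,\ C_1,\ c,\ C_3,\ d,\ C_4,\ c
$$
carries the exchange of $0$ and $1$. The walk is a swap, so some cover is not integral.

A direct search for twists would have to follow $k$ levels at once, for every $k$. Lemma 3 allows us to follow only two, together with a partition of the level set.

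**Theorem 2.** *If the sets $S_C$ are given as lists, stable integrality can be decided in polynomial time.*

*Proof.* Reduce the system, and find the edges of each $S_C$ by linear programming. Form the *pair digraph* with nodes $\omega=(r,C,a,b)$, where $r\in C$ and $a,b\in D_r$ are distinct. Add an arc from $\omega$ to $(r',C',a',b')$ if $C'\ne C$ and $(r,C,r')$ is a step carrying $a\mapsto a'$, $b\mapsto b'$. Delete the arcs that lie on no directed cycle. A nonempty directed walk between nodes with the same $(r,C)$ spells a closed walk of $G$. If it starts and ends at $\omega$, we call that closed walk a *return* at $\omega$.

By repeated merging, compute the smallest family of equivalence relations $\approx_\omega$ on the sets $D_r$ such that
$$
c\approx_\omega d\iff c'\approx_{\omega'}d' \tag{2}
$$
for every remaining arc $\omega\to\omega'$ and all pairs $(c,c'),(d,d')$ in the relation of its step. In a reduced system these relations have full projections. Each arc therefore induces a bijection between equivalence classes.

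We show that a twist exists if and only if one of the following holds.

- **(T1)** Some node $(r,C,a,b)$ reaches $(r,C,b,a)$.
- **(T2)** A directed walk between two nodes with the same $(r,C)$ and the same equivalence relation induces a nonidentity permutation of the classes.

Both are reachability tests of polynomial size, the second on pairs consisting of a node and a class.

Condition (T1) gives a swap. Under (T2), Lemma 2(a) gives a carried map $D_r\to D_r$ that induces the permutation of classes. Iterating it from a class that is moved never reaches a fixed point. So the map has a cycle of length at least two, and there is a twist.

For the converse we need the following claim.

*If $\omega$ lies on a directed cycle, then $R_x\subseteq{\approx_\omega}$ for every return $x$ at $\omega$ with $R_x$ reflexive, and equality holds for some return.*

The inclusion holds because a return permutes the classes, and a reflexive one fixes them. Next, for any closed walk $w$, the conditional distributions of the $\mu_C$ define a Markov chain with support $R_w$ and a positive stationary distribution. This chain has no transient states. Hence $R_w^n$ is an equivalence relation whenever $n$ is a large multiple of all its periods.

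If the relations of two returns $x,x'$ at $\omega$ are equivalences, a power of $xx'$ therefore gives an equivalence containing both. So some return $x_\omega$ gives a largest such equivalence $E_\omega$. It suffices to check that the family $E_\omega$ satisfies (2), taking $E_\omega$ to be equality at nodes on no cycle.

Let an arc $\omega\to\omega'$ have step $\sigma$, let $\tau$ be spelled by a directed walk from $\omega'$ back to $\omega$, and let $(c,c'),(d,d')\in R_\sigma$. If $(c,d)\in E_\omega$, then $c',d'$ have a common predecessor under the return $\tau x_\omega\sigma$, and hence under all its powers. Thus $(c',d')\in E_{\omega'}$. If $(c',d')\in E_{\omega'}$, then $c,d$ have a common successor under all powers of $\sigma x_{\omega'}\tau$, so $(c,d)\in E_\omega$. This proves the claim.

Now let $w$ be a twist of least order $k$, with base $(r,C)$. If $k=2$, then (T1) holds, so assume $k\ge3$. Let $w$ carry $a_i\mapsto a_{i+1}$ on $A=\{a_0,\dots,a_{k-1}\}$, with indices modulo $k$. Put $\omega_i=(r,C,a_i,a_{i+1})$. The walk $w$ leads from each $\omega_i$ to $\omega_{i+1}$, so none of the arcs used was deleted. Lemma 3 applies to the maps $A\to A$ carried by closed walks with base $(r,C)$.

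Take a return $x$ at $\omega_i$ with $R_x={\approx_{\omega_i}}$. By Lemma 2(a), it carries a map $A\to A$ fixing $a_i$ and $a_{i+1}$. By Lemma 3, this map is the identity. Moreover, $x$ carries no other map $A\to A$: by Lemma 2(b), it would otherwise carry a nonidentity map with $k-1\ge2$ fixed points. Lemma 2(a) now shows that $R_x\cap A^2$ is the diagonal. So the levels in $A$ lie in distinct classes of $\approx_{\omega_i}$.

Since $x$ carries the identity on $A$, it is also a return at $\omega_{i+1}$. The claim gives ${\approx_{\omega_i}}\subseteq{\approx_{\omega_{i+1}}}$ for all $i$, so these relations coincide. Finally, $w$ moves the class of $a_0$ to that of $a_1$, and (T2) holds. □

## 4. Sharpness: no algorithmic test

A twist need not destroy sharpness, because convex costs may always prefer other levels. For a level cost $h$, let the *optimal subsystem* $G_h$ keep the tuples that have positive weight in a representation of some minimizer of $h$ over $\mathcal P(G)$, together with the levels in these tuples.

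**Theorem 3.** *Let the blocks have levels $\{0,\dots,L_r\}$.*

*(a) A system is stably sharp if and only if $\tilde G_h$ has no twist, for every cover $\tilde G$ and every strictly convex level cost $h$ on $\tilde G$.*

*(b) Stable sharpness is undecidable. This holds for unit-weight blocks with nonbinding capacities, coupled pairwise along a graph that consists of $K_{2,3}$, one triangle and pendant vertices. The number of levels is part of the input.*

*Proof of (a).* By averaging, some minimizer $y$ has representations that are positive on all tuples of $\tilde G_h$. So $\tilde G_h$ is reduced, and its tuple sets are the smallest faces containing the points $y_C$. For $y'\in\mathcal P(\tilde G_h)$, the point $y+\varepsilon(y-y')$ is feasible for small $\varepsilon>0$, so $y'$ is optimal. Thus $\mathcal P(\tilde G_h)$ is the optimal face. By averaging over copies, a cover of $\tilde G_h$ likewise describes the optimal face of the repeated cost in the corresponding cover of $\tilde G$.

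If no $\tilde G_h$ has a twist, these faces are integral by Theorem 1(a). Then (1) holds in every cover for strictly convex costs, and by continuity for all convex costs. If some $\tilde G_h$ has a twist, Theorem 1(b) gives a further cover whose optimal face has a fractional vertex. A small perturbation of the repeated cost remains convex and has this vertex as its only minimizer. □

*Proof of (b).* The following problem is undecidable [9, Thm. 1]. Given two rational column-stochastic matrices, a rational distribution $\pi$ and a $0/1$ vector $f_0$, does some product $B$ of the matrices satisfy $f_0\cdot B\pi>\frac12$?

Replace each matrix by the direct sum of two copies of itself, and call the resulting $d\times d$ matrices $B_1,B_2$. Put $v=(\pi,-\pi)$ and $f=(\frac12\mathbf 1-f_0,0)$. For a word $\sigma=k_1\cdots k_m$ over $\{1,2\}$, write $B_\sigma=B_{k_1}\cdots B_{k_m}$. Each vector $B_\sigma v$ has coordinate sum $0$ and $1$-norm $2$, and $|f\cdot B_\sigma v|\le\frac12$. It is undecidable whether
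$$
f\cdot B_\sigma v\ge0\qquad\text{for every word }\sigma. \tag{3}
$$
We construct a system that is stably sharp exactly when (3) holds.

*Encoding.* Let $n=3d+3$. Write $\zeta\in\mathbb R^n$ as $(\alpha,\xi,\eta,z_0,z_1,z_2)$, with three scalars followed by three vectors in $\mathbb R^d$. Describe the distribution of a random *state* $j\in\{0,\dots,n\}$ by
$$
\Pr(j<i)=\frac{i-1}{n}+\zeta_i\qquad(1\le i\le n).
$$
Every distribution has $\alpha\ge0$. Conversely, every $\zeta$ with $\alpha\ge0$ and $\|\zeta\|_\infty\le1/(2n)$ describes a distribution. For $\gamma\in\mathbb Z^n$ define the integer function
$$
g_\gamma(j)=\sum_{i=1}^n\gamma_i\bigl(n\,\mathbf 1[j<i]-(i-1)\bigr),\qquad\text{so that}\qquad \mathbb E\,g_\gamma(j)=n\,\gamma\cdot\zeta .
$$

*The system.* Let $N$ be an integer exceeding all values $|g_\gamma(j)|$ used below. We describe levels as integers in $[-N,N+1]$; adding $N+1$ makes them positive. Each block has $2N+2$ items of unit weight and capacity $2N+2$. Levels strictly between $-N$ and $N$ are *inner*, and the others are *outer*.

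There are two hub blocks $X$ and $Z$. A hub in state $j$ has level $g_{\mathbf 1}(j)$, which determines $j$. To *attach* a block to a hub with vector $\gamma$ means to link them by the pairs
$$
(g_{\mathbf 1}(j),g_\gamma(j))\quad(0\le j\le n),\qquad (N,N),\qquad(-N,-N).
$$
The other blocks are as follows.

1. For $k=0,1,2$, a wire $W_k$ is attached to both hubs with the indicator vector of the coordinates of $z_k$.
2. For each scalar equation in
$$
X:\quad z_0=z_1+z_2+\xi v,\quad \alpha=f\cdot z_0;\qquad\qquad Z:\quad z_k=\tfrac14B_kz_0\quad(k=1,2), \tag{4}
$$
written as $\gamma\cdot\zeta=0$ with $\gamma$ integral, a pendant block is attached to the indicated hub with $\gamma$.
3. A pendant input block is attached to $X$ with $\gamma=4e_2$. Its link also admits the pair $(N,N+1)$.
4. Two blocks $T,T'$ are attached to $X$ with $\gamma=0$. They are linked to each other by the pairs $(0,0)$, $(N,-N)$ and $(-N,N)$.

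The last item adapts the triangle of [1, Example 1].

*Inner points of a cover.* State distributions at all hub copies define a point of $\mathcal P$ exactly when the two hubs at each copy of $W_k$ have the same $z_k$. Every such point lies in $Y$. To see this, draw one uniform $U\in[0,1)$ and give each hub the state for which $j<i$ holds exactly when $U<\Pr(j<i)$. The two hubs at a wire then assign it the same level.

For a copy $x$ of $X$ and $k\in\{1,2\}$, follow $W_k$ to a copy of $Z$, and then $W_0$ to a copy of $X$. Call the latter $x\cdot k$, and extend the notation to words. The blocks in item 2 have mean zero exactly when (4) holds at all hubs. In that case
$$
z_0(x)=\xi(x)v+\tfrac14B_1z_0(x\cdot1)+\tfrac14B_2z_0(x\cdot2).
$$
The right side is a contraction in the norm $\max_x\|z_0(x)\|_1$. For given $\xi$, the unique solution is
$$
z_0(x)=\sum_\sigma4^{-|\sigma|}\xi(x\cdot\sigma)B_\sigma v,\qquad
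\alpha(x)=\sum_\sigma4^{-|\sigma|}\xi(x\cdot\sigma)\,f\cdot B_\sigma v. \tag{5}
$$

*Suppose that (3) holds.* It suffices to treat connected covers. Every link pairs inner levels with inner levels and outer levels with outer levels. So each point of $\mathcal P$ is a convex combination of an inner point and an outer point. Inner points lie in $Y$, and it remains to show that each outer point $y$ is a spread of a point of $Y$.

Copies of the link $TT'$ reverse the sign of an outer level, and all other links preserve it. Suppose that every cycle contains an even number of reversing links. Then the signs in $y$ are a mixture of two opposite feasible sign patterns. The pendant input blocks can be sampled afterwards, so $y\in Y$.

Otherwise each sign has probability $\frac12$ at every block. All means are then zero, except that the input block at $x$ has a mean $\theta(x)\in[0,\frac12]$. Put $\xi(x)=\theta(x)/(4n)$, and define $\alpha$ and all wire vectors by (5) and (4). Put $\eta=-\alpha-\xi$ at copies of $X$, and $\alpha=\xi=\eta=0$ at copies of $Z$.

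By (3), $\alpha\ge0$. Since $\xi\le1/(8n)$, equation (5) gives $\|z_k\|_1\le1/(2n)$ and $\alpha\le1/(8n)$. These vectors therefore describe distributions, and we obtain an inner point $y'\in Y$. Every $z_k$ and every $\zeta$ has coordinate sum zero, so the wires and hubs have mean zero. Hence $y'$ and $y$ have the same mean at every block. A convex function lies below its chord through $-N$ and $N$ on inner levels, and on or above that line on outer levels. So $y$ is a spread of $y'$.

*Suppose that $f\cdot B_\tau v<0$ for a word $\tau$.* Take $m\ge|\tau|$ and index the copies by the words of length at most $m$. For $k=1,2$, extend the partial injection $\sigma\mapsto\sigma k$ to a permutation of these words. Rewire the attachments of $W_1,W_2$ to $Z$ so that $x\mapsto x\cdot k$ is this permutation, and use identity bijections elsewhere. Every copy of $X$ lies in a triangle with one reversing link, so all profiles of this cover are inner.

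Let $y$ put mass $\frac12$ on each of $\pm N$ at every block, except that the input block at copy $\tau$ uses $N+1$ in place of $N$. Then $y\in\mathcal P$. If $y$ were a spread of some $y'\in Y$, their means would agree. The inner point $y'$ would then satisfy (5) with $\xi(\tau)=1/(8n)$ and $\xi=0$ elsewhere. Let $x_0$ be the copy indexed by the empty word. The only word of length at most $m$ leading from $x_0$ to copy $\tau$ is $\tau$ itself. Hence
$$
8n\,\alpha(x_0)\le4^{-|\tau|}f\cdot B_\tau v+2^{-m-1}.
$$
For large $m$ this contradicts $\alpha\ge0$, so the cover is not sharp. □

## 5. Consequences: checkable couplings and flow conservation

Absence of twists can be certified by ordering the levels. The order may depend on the link that the walk is about to enter.

**Corollary 1.** *Give each incidence $r\in C$ a linear order $<_{r,C}$ on $D_r$. Suppose that, whenever a closed walk takes a step $(r,C,r')$ and next enters $C'$, every edge $\{s,t\}$ of $S_C$ satisfies*
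$$
s_r<_{r,C}t_r\ \Longrightarrow\ s_{r'}\le_{r',C'}t_{r'} .
$$
*Then the system is stably integral.*

*Proof.* Any two tuples of a face that carries a map form an edge. So every map carried by a closed walk is monotone, and a monotone permutation is the identity. Apply Theorem 1(a). □

Three classical results are special cases. A forest has no closed walks. In a sublattice of a product of chains, the identity $e_s+e_t=e_{s\wedge t}+e_{s\vee t}$ shows that edges join comparable tuples, so one order per block suffices.

For the third, let two links list the independent sets of two matroids on a common set of two-level blocks. An edge of an independence polytope changes one element or exchanges two. The order $0<1$ for the first link and $1<0$ for the second therefore gives Edmonds's matroid intersection theorem [10].

### 5.1. Pairwise coupling

View the admissible pairs of a pairwise link as a bipartite graph. A matching is *uniquely restricted* [11] if it is the only perfect matching of the subgraph induced by its endpoints.

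**Corollary 2.** *A pairwise coupling is stably integral if and only if, after reduction, no closed walk supports uniquely restricted matchings, one at each step, that compose to a cyclic permutation of at least two levels.*

*Proof.* Let $M$ match a level set $A$ with a level set $B$. Up to scaling, the representations of its barycenter are the doubly stochastic matrices supported on admissible pairs in $A\times B$. By Birkhoff's theorem, the smallest face containing $M$ is the union of the perfect matchings between $A$ and $B$. So $M$ is a face exactly when it is uniquely restricted, and Theorem 1 applies. □

**Example 2.** Let $k$ be an odd prime. On a triangle with levels $0,\dots,k$, put equality on two links. On the third, put the graph of a permutation $\rho$ that fixes $0$ and cycles the other levels. Closed walks carry only restrictions of powers of $\rho$. There is a twist of order $k$ and none of smaller order, so no bound on the order can be imposed in Theorem 1.

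### 5.2. Count relations

A set $S$ of integer tuples is *integrally convex* [12] if every $x\in\operatorname{conv}S$ is a convex combination of members of $S$ obtained by rounding the coordinates of $x$ up or down. By total unimodularity, this includes the integer points of a box that satisfy one count relation with coefficients $\pm1$, a band or an order constraint. A *unit swap* is a swap whose two tuples, at each step, differ by at most one in every block.

**Corollary 3.** *Suppose that all links are integrally convex and use only positive levels. The system is stably sharp if and only if its reduction has no unit swap. For listed links, this can be decided in polynomial time.*

*Proof.* In any cover, take $y\in\mathcal P$ and replace each $y_r$ by the distribution with the same mean supported on the floor and ceiling of that mean. By integral convexity the new point lies in $\mathcal P$. It is strictly cheaper for every strictly convex cost unless it equals $y$. Hence each optimal subsystem uses at most two consecutive levels per block. Its tuple sets are faces, so any twist in it projects to a unit swap of the reduction. Sufficiency follows from Theorem 3(a).

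Conversely, apply the construction of Theorem 1(b) to a unit swap. On every block of the links $\tilde C_i$, the point $\tilde y$ is supported on at most two consecutive levels. Such a distribution is a spread only of itself. Any point of which $\tilde y$ is a spread therefore agrees with $\tilde y$ on these links, and the proof of Theorem 1(b) excludes it from $Y$.

The test is (T1), using only edges whose tuples differ by at most one in every block. □

### 5.3. Application: flow conservation

Let the blocks be the arcs of a loopless digraph, each with an integer interval of at least two levels. The link at a node admits all tuples in these intervals with a prescribed net inflow. Then $\mathcal P$ is the relaxation given by one count chain per node.

**Corollary 4.** *Suppose that this system is reduced. It is stably integral if and only if, whenever a closed walk passes through a node along two arcs, every other arc at that node has exactly two levels.*

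*Proof.* Along a closed walk, let $\lambda_i\in[l_i,u_i]$ be the level of $r_i$, negated if the walk traverses that arc backwards. Conservation at step $i$ reads $\lambda_i-\lambda_{i-1}=\kappa_i$, where $\kappa_i$ is a constant plus a signed sum of the other levels at the node. As those levels vary over their intervals, $\kappa_i$ takes all integer values in an interval $[\alpha_i,\beta_i]$.

Suppose that the other arcs have two levels. Let tuples $s,t$ satisfy $\lambda_{i-1}(t)-\lambda_{i-1}(s)=\delta>0$ and $\lambda_i(t)<\lambda_i(s)$. In passing from $s$ to $t$, more than $\delta$ of the other arcs lower $\kappa_i$ by one. Exchange between $s$ and $t$ the levels of $r_{i-1}$ and of $\delta$ such arcs. This gives two other admissible tuples with the same sum of indicator vectors, so $\{s,t\}$ is not an edge. Corollary 1 applies with the orders of the signed levels.

Now suppose that at step 1 a third arc has at least three levels. Write the conservation equation there as $\lambda_0+(-\lambda_1)+z+\cdots=b$, where $z$ is the signed level of the third arc. Let $b^-$ and $b^+$ be the extreme values of the left side on the box. Both extreme values of $z$ are attained by admissible tuples, so $b^-+2\le b\le b^+-2$. Consequently, there is an admissible tuple in which the first two terms can each be raised by one and $z$ lowered by two. The two tuples form an edge, since no nonempty proper part of this change preserves the equation. This edge carries some pair $(c,c+1)$ to a reversed pair $(c'+1,c')$.

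It remains to return to the starting pair without another reversal. Step $i$ carries $(a,a+1)$ to $(a',a'+1)$ whenever both pairs are within their bounds and $a'-a\in[\alpha_i,\beta_i]$, by keeping the other arcs fixed. From an interval $[a^-,a^+]$ of lower endpoints we therefore reach
$$
\bigl[\max(a^-+\alpha_i,\ l_i),\ \min(a^++\beta_i,\ u_i-1)\bigr].
$$
Because every level of $r_{i-1}$ and $r_i$ is attained, this interval is nonempty, and an endpoint that has reached its bound stays at the corresponding bound in later steps.

Under the positive distributions $\mu_C$, the means of the $\kappa_i$ sum to zero around the walk. The mean at step 1 lies strictly between $\alpha_1$ and $\beta_1$. Thus $\sum_i\alpha_i<0<\sum_i\beta_i$. After enough rounds, every consecutive pair at $r_0$ is reachable from $(c',c'+1)$, including $(c,c+1)$. This produces a swap, and Theorem 1(b) completes the proof. □

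## 6. Conclusion

For locally exact blocks, a system of links is ideal in every cover exactly when no closed walk in its reduction permutes levels, and for listed links this can be tested in polynomial time. Twists also account for every failure of stable sharpness, but no algorithm can decide whether a convex cost exposes one in some cover. Three questions are not settled here: a structural description of systems that are integral without being stably integral; the complexity of finding twists when links are given by count chains instead of lists; and the decidability of stable sharpness for a bounded number of levels.
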